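# On Pointwise Consistency of Gaussian Process Regression: Every Kernel Needs About $d/2$ Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a function on $[0,1]^d$ must be for Gaussian process regression to converge to it at a given test point, whatever the input distribution. Nearest neighbors need only continuity. We show that a Gaussian process needs at least $(d-3)/2$ derivatives, however its continuous kernel is chosen, whereas more than $d/2$ suffice for a suitable kernel. For Matérn kernels with $d\ge3$, we find the exact threshold in the Sobolev scale: it is the reproducing kernel Hilbert space itself. Discarding a null set of test points changes the answer. For every Hölder continuous kernel, the predictive mean converges almost everywhere exactly when the dyadically grouped Mercer expansion of the target does. For the standard kernels, any positive Hölder exponent is then enough.

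## 1 Introduction

Gaussian process regression (GPR) is mostly used to predict a function value at a new point. A minimal requirement is that this prediction approach the truth as data accumulate around the point.

Analyses of approximation methods rely on this requirement. Hayashi, Imaizumi and Yoshida [1] compare subsampled GPR with exact GPR, and obtain a generalization bound by assuming that exact GPR is consistent at the test point (their Corollary 3.3). They present this assumption as a way of avoiding differentiability of the target. It is known to hold when the target lies in the reproducing kernel Hilbert space (RKHS) [2]. Vazquez and Bect [3] asked, in the noiseless setting, for which targets it holds under all designs.

In this paper, we show that consistency at every point is itself a strong smoothness requirement. No continuous kernel on $[0,1]^d$ is consistent for all designs and all targets with $\alpha<(d-3)/2$ derivatives (Theorem 3.1 and Corollary 3.2). For example, no such kernel handles all Lipschitz functions in dimension six. The bound is optimal up to an additive $3/2$. For Matérn kernels we obtain the exact Sobolev threshold (Theorem 3.3), and selecting hyperparameters from a finite grid does not lower it (Theorem 8.2).

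The mechanism is geometric. Suppose that the target has a tiny ripple along a surface. Place the inputs slightly above the surface where the ripple is positive, and slightly below where it is negative. GPR explains these data by a steep slope across the surface, and extrapolates that slope. For an arbitrary kernel, we find such a surface with Brouwer's theorem and the smoothing property of the Radon transform.

We also show in what sense differentiability can be dispensed with. Up to a square-summable error, the whole trajectory of GPR is the eigenfunction expansion of the target (Theorem 3.4). For the standard kernels, this gives almost sure consistency at almost every point, for all designs and all Hölder targets (Corollary 3.5).

## 2 Preliminaries

Let $X=[0,1]^d$. We write $C^\alpha$ and $H^s$ for the Hölder and $L^2$-Sobolev spaces on $X$. The symbols $c$ and $C$ denote positive constants, and $a\lesssim b$ means $a\le Cb$.

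### 2.1 Gaussian Process Regression

Let $k$ be a continuous positive semidefinite kernel on $X$ with RKHS $\mathcal H$. Put $\phi_x=k(x,\cdot)$ and $\kappa=\max_xk(x,x)$. The inputs $x_1,x_2,\dots$ are drawn independently from a distribution $P$, called the *design*. Unless stated otherwise, $y_i=f^*(x_i)+\xi_i$, where the noise is i.i.d. and independent of the inputs. For a fixed $\nu^2>0$, the predictive mean is
$$\mu_n=\operatorname*{argmin}_{u\in\mathcal H}\ \sum_{i\le n}(y_i-u(x_i))^2+\nu^2\|u\|_{\mathcal H}^2 .$$
It is linear in the labels. We call the pair $(k,\nu^2)$ a *model*.

**Definition 2.1.** A model is *consistent on* a class $\mathcal F$ if, under Gaussian noise, $\mu_n(x)\to f^*(x)$ in probability for every design $P$, every $f^*\in\mathcal F$ and every $x\in\operatorname{supp}P$.

### 2.2 Kernels and Interpolation

A kernel is *universal* if $\mathcal H$ is dense in $C(X)$. A *Matérn kernel of order* $m>d/2$ has spectral density proportional to $(a^2+|\zeta|^2)^{-m}$ for some $a>0$. Its RKHS is $H^m$ with an equivalent norm, and its usual smoothness parameter is $m-d/2$.

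For a closed set $E$, let $\mathcal H_E=\{u\in\mathcal H:u|_E=0\}$, and let $k_E$ be its reproducing kernel. For a finite set $Z$, let $I_Zg$ be the function of least norm in $\mathcal H_E$ that agrees with $g$ on $Z$. If $u\in\mathcal H_E$ agrees with $g$ on $Z$, then $I_Zg$ is the orthogonal projection of $u$ onto the span of $\{k_E(z,\cdot):z\in Z\}$.

The next lemma is standard (see [2]). Appendix A recalls its proof.

**Lemma 2.2.** Let $E=\operatorname{supp}P$. Almost surely, the posterior covariance converges uniformly to $k_E$. Moreover, every model is consistent on its own RKHS.

## 3 Pointwise Consistency of Gaussian Process Regression

### 3.1 Consistency at Every Point

Our main result assumes no stationarity, smoothness or eigenvalue decay of the kernel. Sections 5 and 6 contain its proof.

**Theorem 3.1.** Let $d\ge3$ and let $k$ be universal. Let $\beta\in[0,1]$ be such that each function $k(x,\cdot)$ is $\beta$-Hölder, where $\beta=0$ imposes no condition. Suppose that
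$$\alpha_0:=\frac{d-3}{2}+\beta>0 .$$
For every $\nu^2>0$ and every noise distribution, there are a design with support $X$, an interior point $x^*$ and a target $f^*\in\bigcap_{\alpha<\alpha_0}C^\alpha$ such that
$$\limsup_{n\to\infty}|\mu_n(x^*)|=\infty\quad\text{almost surely.}\tag{1}$$

The noise may be zero. For universal Lipschitz kernels, the threshold is $(d-1)/2$. Kernels that are not universal fail for a simpler reason (Appendix A), which gives the following.

**Corollary 3.2.** If $\alpha<(d-3)/2$, no model with a continuous kernel is consistent on $C^\alpha$. If $\alpha>d/2$, some Matérn model is consistent on $C^\alpha$.

For Matérn kernels, the design can be made smooth and the threshold exact. The condition $m>3/2$ below is automatic when $d\ge3$.

**Theorem 3.3.** Let $d\ge2$ and let $k$ be a Matérn kernel of order $m>3/2$. For every $\nu^2>0$ and every noise distribution, (1) holds for some interior point $x^*$, some design with a $C^\infty$ density that is positive on $X\setminus\{x^*\}$, and some target
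$$f^*\in\bigcap_{s<m}H^s\ \cap\bigcap_{\alpha<m-1/2}C^\alpha .$$
Hence, for $s>d/2$, the model is consistent on $H^s$ if and only if $s\ge m$.

### 3.2 Consistency at Almost Every Point

Here the pairs $(x_i,y_i)$ are i.i.d. with an arbitrary joint distribution, and $f^*(x)=\mathbb E[y\mid x]$. Let $T$ be the integral operator with kernel $k$ on $L^2(P)$. In the language of [1], it is the operator of the limiting graphon. Let $S_j$ be the orthogonal projection onto the eigenfunctions of $T$ with eigenvalue greater than $\nu^22^{-j}$. The following result is proved in Section 7.

**Theorem 3.4.** Suppose that $\|\phi_x-\phi_z\|_{\mathcal H}^2\le C|x-z|^\gamma$ for some $\gamma>0$, and that $\mathbb E|y|^p<\infty$ for some $p>2$. Then
$$\sum_{j\ge1}\mathbb E\int\max_{2^j\le n\le2^{j+1}}|\mu_n-S_jf^*|^2\,dP\ \lesssim\ (\mathbb E|y|^p)^{2/p},$$
with a constant depending only on $k$, $\nu$ and $p$. In particular, almost surely and for $P$-almost every $x$, we have $\mu_n(x)\to f^*(x)$ if and only if $S_jf^*(x)\to f^*(x)$.

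**Corollary 3.5.** In this setting, let $k$ be stationary with spectral density at least $\exp(-C(1+|\zeta|)^C)$. If $f^*\in C^\alpha$ for some $\alpha>0$, then almost surely $\mu_n(x)\to f^*(x)$ for $P$-almost every $x$.

The corollary covers the Gaussian, Laplace and Matérn kernels in every dimension, with no condition on $P$.

## 4 Related Work

### 4.1 Consistency Analysis

Posterior contraction theory bounds integrated errors [4], which do not control the error at a given point. Koepernik and Pfaff [2] prove pointwise consistency for targets in the RKHS. Uniform convergence outside the RKHS is known for Sobolev kernels when the inputs are quasi-uniform [5, 6] or have a density bounded above and below [7]. Theorem 3.3 shows that some restriction on the design is needed for every $s<m$.

Nearest-neighbor averages are consistent at every support point for every continuous target, and at almost every point without continuity [8]. Allison et al. [9] study pointwise consistency of GPR restricted to nearest neighbors, which is a different estimator from ours.

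### 4.2 Obstructions

Vazquez and Bect [3] found a gap in an earlier claim that kriging is consistent for all continuous functions. They showed, by the Banach–Steinhaus theorem, that the claim amounts to boundedness of the Lebesgue constant. Section 6 uses the same classical gliding-hump idea. An unbounded Lebesgue constant yields only a continuous counterexample, and the point of Theorem 3.1 is the number of derivatives.

Schölpple and Steinwart [10] show that $C^\alpha$ is contained in no RKHS with a bounded kernel when $\alpha<d/2$. This does not by itself imply inconsistency. For instance, Brownian kriging on an interval is piecewise linear interpolation, which converges for every continuous function.

Table 1 compares the results.

*Table 1: Pointwise behavior of the predictive mean.*

| Result | Kernel | Design | Target | Conclusion |
|---|---|---|---|---|
| [2] | continuous | any | RKHS | converges on the support |
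| [5, 6, 7] | Sobolev | regular | can be rougher than the RKHS | converges uniformly |
| **Theorem 3.1** | any universal | some | $C^\alpha$, $\alpha<(d-3)/2$ | can diverge |
| **Theorem 3.3** | Matérn | some smooth density | $H^s$, $s<m$ | can diverge |
| **Corollary 3.5** | standard | any | $C^\alpha$, $\alpha>0$ | converges almost everywhere |

## 5 Amplifying Small Functions

Both divergence theorems rest on small smooth functions whose interpolants are not small. Let $B$ be an open ball whose closure lies in the interior of $X$. In the two lemmas below, $\delta$ runs through a sequence tending to zero. They are proved in Appendix B.

**Lemma 5.1.** Let $k$ be as in Theorem 3.1, and let $E$ be finite and disjoint from $B$. There are finite sets $Z_\delta\subset B$, functions $g_\delta\in C_c^\infty(B)$ and points $x_\delta\in B$ such that $g_\delta\to0$ in $C^\alpha$ for every $\alpha<\alpha_0$, while $|I_{Z_\delta}g_\delta(x_\delta)|\ge c$.

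For Matérn kernels, one configuration works for several models at once.

**Lemma 5.2.** Let $d\ge2$, $m>\max(d,3)/2$ and $E=X\setminus B$. Consider finitely many Matérn kernels of order at least $m$. There are finite sets $Z_\delta\subset B$, functions $g_\delta\in C_c^\infty(B)$ and a point $x\in B$ such that $g_\delta\to0$ in $H^s$ for $s<m$ and in $C^\alpha$ for $\alpha<m-1/2$, while $|I_{Z_\delta}g_\delta(x)|\ge c$ for each of the kernels.

## 6 Divergence

We now derive Theorems 3.1 and 3.3 from these lemmas.

*Proof of Theorems 3.1 and 3.3.* Call these case I and case II. In case II we allow finitely many Matérn models of order at least $m$, and impose each condition below on all of them. Let $\|\cdot\|_{(1)},\|\cdot\|_{(2)},\dots$ be norms defining the required intersection of spaces, with the supremum norm first.

We construct increasing integers $n_i$, nested open balls $B_i$ and designs $P_i$ with $P_i(B_i)=0$. In case I, $P_i$ has finite support. In case II, it has a smooth density that is positive exactly outside $\overline{B_i}$. Start with $n_0=1$ and any such $B_0$ and $P_0$, with $\overline{B_0}$ in the interior of $X$. At stage $i$, put $E=\operatorname{supp}P_{i-1}$.

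*Step 1: the function.* Apply Lemma 5.1 or 5.2 in $B_{i-1}$ and multiply by a constant. This gives $Z$, $g_i\in C_c^\infty(B_{i-1})$ and $x\in B_{i-1}$ with
$$\max_{l\le i}\|g_i\|_{(l)}\le2^{-i},\qquad|I_Zg_i(x)|>4^i .$$
In particular, $x\notin Z$. Choose a ball $B_i\ni x$ of radius at most $2^{-i}$ such that $\overline{B_i}\subset B_{i-1}\setminus Z$ and $|I_Zg_i|>4^i$ on $\overline{B_i}$.

Call a finite list of inputs *good* for a kernel if the predictive mean computed from the noiseless labels $g_i$ exceeds $4^i$ in absolute value throughout $\overline{B_i}$. This is an open condition on the inputs and, in the uniform norm, on the kernel.

*Step 2: the new inputs.* As the number of observations at each point of $Z$ grows, the predictive mean under $k_E$ tends to $I_Zg_i$ in $\mathcal H_E$. Hence, for large $t$, a Poisson process with intensity $q=t\sum_{z\in Z}\delta_z$ is good for $k_E$ with probability greater than $1-2^{-i}$. In case II, replace each $\delta_z$ by a smooth probability density supported near $z$ and outside $\overline{B_i}$. By openness, the bound persists if these densities are narrow enough.

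*Step 3: the design.* Let $b_i$ be a distribution with $b_i(B_i)=0$. In case I, take its support to be finite and $2^{2-i}$-dense in $X$. In case II, give it a smooth density that is positive exactly outside $\overline{B_i}$. Set
$$P_i=\Bigl(1-\frac{q(X)}n-\frac1{n^2}\Bigr)P_{i-1}+\frac qn+\frac{b_i}{n^2},$$
and draw $n$ inputs from this mixture.

As $n\to\infty$, the probability of a draw from $b_i$ tends to zero, and the draws from $q$ converge in total variation to the Poisson process. The draws from $P_{i-1}$ have label zero. Conditioning on them keeps the mean at zero and, by Lemma 2.2, produces a covariance that tends uniformly to $k_E$. Thus, for large $n=n_i$, the sample is good for $k$ with probability greater than $1-2^{-i}$.

We also take $n_i$ so large that $q(X)/n_i+n_i^{-2}\le2^{-i}/n_{i-1}$. In case II, we further require the densities of $P_i$ and $P_{i-1}$ to be within $2^{-i}$ in $C^i$.

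*Step 4: the limit.* The balls shrink to a point $x^*$. The designs converge in total variation to a design $P$ that dominates a positive multiple of every $b_i$. So $P$ has full support, and in case II its density is smooth and positive off $x^*$. The total variation distance between $P$ and $P_i$ is at most $2^{-i}/n_i$. Therefore the first $n_i$ inputs from $P$ are good with probability at least $1-2^{1-i}$.

Let $a_1,a_2,\dots$ be independent and uniform on $[-1,1]$, and put $f^*=\sum_ia_ig_i$. This function lies in all the required spaces. By linearity,
$$\mu_{n_i}(x^*)=a_iL_i+L_i',$$
where $L_i$ is the prediction from the labels $g_i$, and $(L_i,L_i')$ is independent of $a_i$. Hence
$$\Pr\bigl(|\mu_{n_i}(x^*)|\le i\bigr)\le2^{1-i}+i4^{-i}.$$
By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed sequence $(a_i)$ for which
$$|\mu_{n_i}(x^*)|\to\infty\quad\text{almost surely, for each of the models.}\tag{2}$$
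This proves (1). The last claim of Theorem 3.3 follows together with Lemma 2.2. ∎

## 7 Convergence Almost Everywhere

We turn to Theorem 3.4. Replacing $k$ by $k/\nu^2$, we may assume $\nu=1$. Write $\|\cdot\|$ for the norm of $L^2(P)$. Define
$$\Sigma=\mathbb E\,\phi_x\otimes\phi_x,\qquad\ell_t(x)=\langle\phi_x,(I+t\Sigma)^{-1}\phi_x\rangle,\qquad\bar\mu_N=N(I+N\Sigma)^{-1}\mathbb E[y\phi_x].$$
The first lemma says that points of high leverage are rare.

**Lemma 7.1.** For $q>1+d/\gamma$ and all $t>0$, we have $\mathbb E\,\ell_t(x)^q\le C_q/t$.

The second controls GPR over a dyadic range of sample sizes. It has no logarithmic factor, which is essential for summing over the ranges. Both lemmas are proved in Appendix C.

**Lemma 7.2.** For even $N$,
$$\mathbb E\int\max_{N\le n\le2N}|\mu_n-\bar\mu_N|^2dP\ \lesssim\ \mathcal E_N:=\mathbb E\bigl[\ell_N(x)(y-\bar\mu_N(x))^2\bigr]+\frac{\|\bar\mu_N\|_{\mathcal H}^2}N .$$

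*Proof of Theorem 3.4.* Let $N=2^j$. It suffices to sum $\mathcal E_N+\|\bar\mu_N-S_jf^*\|^2$ over $j$. Let $\tau_l$ be the positive eigenvalues of $T$, and let $f_l$ be the corresponding coefficients of $f^*$. Since $\bar\mu_N=NT(I+NT)^{-1}f^*$,
$$\|\bar\mu_N-S_jf^*\|^2+\frac{\|\bar\mu_N\|_{\mathcal H}^2}N\le2\sum_l\min\Bigl(N\tau_l,\frac1{N\tau_l}\Bigr)f_l^2 .$$
The sum of the right side over $j$ is $O(\|f^*\|^2)$.

Fix a large $q$. Hölder's inequality and Lemma 7.1 give $\mathbb E[\ell_Ny^2]\lesssim2^{-j/q}(\mathbb E|y|^p)^{2/p}$, which is summable.

It remains to treat $\mathbb E[\ell_N\bar\mu_N^2]$. Put $\Delta_0=S_0$, $\Delta_i=S_i-S_{i-1}$ and $v_i=\Delta_i\bar\mu_N$. Then $\|v_i\|\le\|\Delta_if^*\|$ and $\|v_i\|_\infty^2\le\kappa2^i\|v_i\|^2$. For $i\le j$, this yields
$$\mathbb E[\ell_Nv_i^2]\le\mathbb E[\ell_N^qv_i^2]^{1/q}\,\|v_i\|^{2-2/q}\lesssim2^{(i-j)/q}\|\Delta_if^*\|^2 .$$
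For $i>j$, we use $\ell_N\le\kappa$ and $\|v_i\|\le2^{1+j-i}\|\Delta_if^*\|$. Altogether,
$$\|\ell_N^{1/2}\bar\mu_N\|\lesssim\sum_i2^{-c|i-j|}\|\Delta_if^*\| .$$
By Young's convolution inequality, the squares sum to $O(\|f^*\|^2)$. ∎

*Proof of Corollary 3.5.* We may assume $\alpha<1$. Extend $f^*$ to a compactly supported $\alpha$-Hölder function on $\mathbb R^d$. Convolving it with a Schwartz mollifier of bandwidth $R$ gives $v$ with $\|f^*-v\|_\infty\lesssim R^{-\alpha}$ and $\|v\|_{\mathcal H}^2\lesssim\exp(C(1+R)^C)$. Taking $R=j^c$ for small $c$, we obtain
$$\|f^*-S_jf^*\|\le\|f^*-v\|_\infty+2^{-j/2}\|v\|_{\mathcal H}\lesssim j^{-c\alpha}.$$
Hence $\sum_j\|\Delta_jf^*\|^2\log^2(j+2)<\infty$. By the Rademacher–Menshov theorem [11], an orthogonal series satisfying this condition converges almost everywhere. Theorem 3.4 completes the proof. ∎

## 8 Application to Subsampling and Hyperparameter Selection

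The algorithm of [1] draws a random set $S$ of $s$ samples and predicts $\mathbf k_S^\top(K_{SS}+s\lambda I)^{-1}\mathbf y_S$. Exact GPR is the case $s=n$, $\lambda=\nu^2/n$. No schedule with $s\to\infty$ and $\lambda\to0$ avoids the obstruction.

**Theorem 8.1.** Theorem 3.1 holds for this predictor, for any prescribed sequences $n\ge s_n\to\infty$ and $0<\lambda_n\to0$.

*Proof.* Modify Steps 2 and 3 as follows. First mix the uniform distribution on $Z$ into $P_{i-1}$ with the fixed weight $2^{-i-1}/n_{i-1}$. This design has finite support. So, as $n\to\infty$, the predictor with labels $g_i$ converges in probability in $\mathcal H$ to the least-norm interpolant on $E\cup Z$, which is $I_Zg_i$. Choose $n_i$ large, and then mix in $b_i$ with a sufficiently small weight. Step 4 is unchanged. ∎

In [1], hyperparameters are chosen by cross-validation on a grid. Since (2) holds for all the models along the same sample sizes, we have also proved the following.

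**Theorem 8.2.** Let $d\ge2$ and $m>\max(d,3)/2$. Fix finitely many Matérn models of order at least $m$. There are a design, a target and a point as in Theorem 3.3 such that (1) holds for every data-dependent rule for selecting among these models.

## 9 Discussion

We have determined, up to $3/2$ derivatives, the smoothness that GPR needs in order to be consistent at every point under every design. It essentially coincides with the smoothness needed to fit the whole class inside an RKHS. At almost every point, the standard kernels need no derivatives.

Several questions are not settled here. We do not locate the exact Hölder threshold between $(d-3)/2$ and $d/2$. Our counterexamples use designs that put very little mass near $x^*$, and the design in Theorem 3.1 is discrete. Some irregularity is unavoidable, in view of the positive results in Section 4.1. Kernels that keep changing with $n$ outside a finite grid are not covered. Finally, Theorem 3.4 reduces almost everywhere consistency for measurable targets to a question about orthogonal series, which we answer only for Hölder targets.

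# Appendix

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.2

The posterior variance is
$$\sigma_n^2(x)=\min_w\ \Bigl\|\phi_x-\sum_iw_i\phi_{x_i}\Bigr\|_{\mathcal H}^2+\nu^2\sum_iw_i^2,$$
and $\mu_n(x)=\sum_iw_iy_i$ for the minimizing weights. Comparing with equal weights on the inputs near $x$ shows that, almost surely, $\sigma_n^2(x)\to0$ for all $x\in E$. If $f^*\in\mathcal H$, the mean squared error given the inputs is at most $C\sigma_n^2(x)$. This proves consistency.

The posterior covariance is $\langle\phi_x,C_n\phi_z\rangle$, where $C_n=(I+\nu^{-2}\sum_{i\le n}\phi_{x_i}\otimes\phi_{x_i})^{-1}$. This contraction is the identity on $\mathcal H_E$, and $\|C_n\phi_x\|_{\mathcal H}^2\le\sigma_n^2(x)\to0$ for $x\in E$. So $C_n$ converges strongly to the projection onto $\mathcal H_E$. The convergence is uniform on the compact set $\{\phi_x:x\in X\}$. ∎

### A.2 Proof of Corollary 3.2

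If $d/2<m<\alpha$, then $C^\alpha\subset H^m$, and Lemma 2.2 gives the second claim. For universal kernels, Step 4 shows that $|\mu_{n_i}(x^*)|\to\infty$ along a deterministic sequence, which rules out convergence in probability.

Suppose that $k$ is not universal. Some signed measure $\omega$ of total variation one annihilates $\mathcal H$. Take $P=|\omega|$ and a polynomial $f^*$ with $\int f^*d\omega\ne0$.

With $n+1$ samples and $A=(K+\nu^2I)^{-1}$, the leave-one-out residuals are $(A\mathbf y)_i/A_{ii}$, and $A_{ii}\ge1/(\kappa+\nu^2)$. By exchangeability, $\mathbb E(y-\mu_n(x))^2\le(1+\kappa/\nu^2)^2\,\mathbb Ey^2$ for a fresh pair $(x,y)$. Consistency would therefore imply $\mathbb E\int|\mu_n-f^*|\,dP\to0$, by uniform integrability. This contradicts $\int\mu_n\,d\omega=0$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Here $\phi_x=k_E(x,\cdot)$, norms are those of $\mathcal H_E$, and constants do not depend on $\delta$. Since $E$ is finite, each $\phi_x$ is $\beta$-Hölder. Choose a closed cube $Q\subset B$ and rescale coordinates so that $Q=[-1,1]^d$. Write $x=(v,w)\in\mathbb R^3\times\mathbb R^{d-3}$.

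*Step 1: coordinates built from the kernel.* The restrictions of $\mathcal H_E$ are dense in $C(Q)$. Indeed, by universality we can approximate a given function on $Q$ while approximating zero on $E$. Subtracting the least-norm interpolant of the small values on $E$ then changes the approximation little. It follows that finite combinations of $\{\phi_x:x\in Q\}$ are also dense in $C(Q)$.

Choose such combinations $u_0,\dots,u_3$ so that, on $Q$,
$$\tfrac12\le u_0\le2,\qquad|F(v,w)-v|\le\tfrac14,\qquad\text{where }F=(u_1,u_2,u_3)/u_0 .$$
The map $F$ is $\beta$-Hölder. For $|z|\le1/2$, the map $v\mapsto z+v-F(v,w)$ sends the ball of radius $3/4$ into itself. By Brouwer's theorem, $F(v,w)=z$ has a solution $v$ in this ball. Let $x_w(z)=(v,w)$ be the lexicographically smallest one. It is a Borel function of $z$.

*Step 2: a good plane.* Let $W=\delta\mathbb Z^{d-3}\cap[-1,1]^{d-3}$ and $N=|W|$, with $N=1$ if $d=3$. Put
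$$r=\delta^\beta/8,\qquad\eta=r/\sqrt N\asymp\delta^{\alpha_0}.$$
If $\beta>0$, consider all cubes $2rj+[0,r]^3$, $j\in\mathbb Z^3$, contained in $\{|z|\le1/2\}$. If $\beta=0$, consider only $[0,r]^3$. In both cases, the union $D$ of the cubes has volume at least $c$. For $\theta\in S^2$ and $t\in\mathbb R$, define
$$h(z)=\frac{\mathbf 1_D(z)}N\sum_{w\in W}\phi_{x_w(z)},\qquad\rho(\theta,t)=\int_{z\cdot\theta=t}h,\qquad a(\theta,t)=\int_{z\cdot\theta=t}\mathbf 1_D .$$

We use the classical fact that the Radon transform in $\mathbb R^3$ gains one derivative [12]. The Fourier transform of $\rho(\theta,\cdot)$ is $\tau\mapsto\hat h(\tau\theta)$. Plancherel's theorem for Hilbert-valued functions and polar coordinates give
$$\int_{S^2}\!\int_{\mathbb R}\|\rho(\theta,t+\eta)-\rho(\theta,t-\eta)\|^2\,dt\,d\theta\lesssim\eta^2\!\int_{S^2}\!\int_{\mathbb R}\tau^2\|\hat h(\tau\theta)\|^2\,d\tau\,d\theta\lesssim\eta^2\!\int\|h\|^2\lesssim\eta^2 .$$
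The function $a(\theta,\cdot)$ is at most one, is supported in $[-1/2,1/2]$, and has integral at least $c$. So $a(\theta,t+\eta)$ is bounded below on a set of pairs $(\theta,t)$ whose measure is bounded below. By Markov's inequality, some pair with $|t|\le1$ satisfies
$$a(\theta,t+\eta)\ge c,\qquad\|\rho(\theta,t+\eta)-\rho(\theta,t-\eta)\|\le C\eta.\tag{3}$$

Set $u=\theta\cdot(u_1,u_2,u_3)-tu_0$, so that $u=u_0(\theta\cdot F-t)$ on $Q$. We can write $u=\sum_lb_l\phi_{p_l}$, where the points $p_l\in Q$ are fixed and $\sum_l|b_l|\le C$.

*Step 3: sampling the two planes.* Independently for each cube and each $w\in W$, draw a uniform sign $\epsilon$. Let $A$ be the area of the intersection of the cube with the plane $z\cdot\theta=t+\epsilon\eta$. If $A>0$, draw $z$ uniformly from this intersection, put $x_w(z)$ into $Z_\delta$, and form the vector $\epsilon A\phi_{x_w(z)}/N$. Let $\omega$ be the sum of these vectors. Then
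$$\mathbb E\,\omega=\tfrac12\bigl(\rho(\theta,t+\eta)-\rho(\theta,t-\eta)\bigr).$$
Only $O(Nr^{-2})$ of the independent terms can be nonzero, and each has norm $O(r^2/N)$. By (3), $\mathbb E\|\omega\|^2\lesssim\eta^2+r^2/N\lesssim\eta^2$.

At a sampled point, $u=\epsilon\eta u_0$. Each term therefore contributes at least $A\eta/(2N)$ to $\langle\omega,u\rangle$, and (3) gives $\mathbb E\langle\omega,u\rangle\ge c\eta$. Hence some outcome satisfies $\langle\omega,u\rangle>c\|\omega\|$. Fix it. Since $\omega$ lies in the span of $\{\phi_x:x\in Z_\delta\}$, we obtain
$$c^2\le\|I_{Z_\delta}u\|^2=\langle I_{Z_\delta}u,u\rangle=\sum_lb_l\,I_{Z_\delta}u(p_l).$$
So $|I_{Z_\delta}u(x_\delta)|$ is bounded below for some $x_\delta$ among the $p_l$.

*Step 4: the smooth function.* Points of $Z_\delta$ with different $w$ are at least $\delta$ apart. Two points with the same $w$ occur only when $\beta>0$. Their images under $F$ are then at least $r$ apart, so the points are at least $c\delta$ apart.

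Let $g_\delta$ be a sum of disjointly supported smooth bumps of radius $c\delta/3$, centered at the points $x\in Z_\delta$ and taking the values $u(x)$ there. For small $\delta$, it is supported in $B$. We have $I_{Z_\delta}g_\delta=I_{Z_\delta}u$. Since $|u|\le2\eta$ on $Z_\delta$,
$$\|g_\delta\|_{C^\alpha}\lesssim\eta\delta^{-\alpha}\asymp\delta^{\alpha_0-\alpha}\to0 .\qquad∎$$

### B.2 Proof of Lemma 5.2

Center the coordinates in $B$ and write $x=(x',x_d)$. Choose an open cube $U\subset\mathbb R^{d-1}$ and $u\in C_c^\infty(B)$ such that $u(x)=x_d$ near $\overline U\times\{0\}$. Put $\eta=\delta^{m-1/2}\log(1/\delta)$, and let $Z_\delta$ consist of the points
$$z_j=(\delta j,(-1)^{j_1}\eta),\qquad j\in\mathbb Z^{d-1},\ \delta j\in U .$$
Let $g_\delta$ be the sum of smooth bumps of radius $\delta/3$ with the values $(-1)^{j_1}\eta$ at these points. Then
$$\|g_\delta\|_{C^\alpha}\lesssim\eta\delta^{-\alpha},\qquad\|g_\delta\|_{H^s}\lesssim\eta\delta^{1/2-s}.$$
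The second bound is direct for integer $s$ and follows by interpolation otherwise. Both tend to zero in the stated ranges.

For small $\delta$, the functions $g_\delta$ and $u$ agree on $Z_\delta$. For each kernel, $w_\delta=I_{Z_\delta}g_\delta$ is thus a projection of $u$. Extended by zero, it is bounded in $H^m(\mathbb R^d)$. Pass to a subsequence along which, for each kernel, $w_\delta$ converges weakly, and hence pointwise, to a limit $w$. It suffices to find a point at which none of these limits vanishes.

We claim that $\partial_dw(\cdot,0)=1$ on $U$. For $\psi\in C_c^\infty(U)$, consider the measure
$$\omega_\delta=\eta^{-1}\delta^{d-1}\sum_j(-1)^{j_1}\psi(\delta j)\,\delta_{z_j}.$$
It satisfies $\int w_\delta\,d\omega_\delta=\delta^{d-1}\sum_j\psi(\delta j)\to\int\psi$. With $\Psi(\zeta')=\delta^{d-1}\sum_j\psi(\delta j)e^{-i\delta j\cdot\zeta'}$, its Fourier transform is
$$\hat\omega_\delta(\zeta)=\frac{\cos\eta\zeta_d}\eta\,\Psi\Bigl(\zeta'-\frac{\pi e_1}\delta\Bigr)-i\,\frac{\sin\eta\zeta_d}\eta\,\Psi(\zeta').$$
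We estimate it in $L^2$ with the weight $(1+|\zeta|^2)^{-m}$, in two regions.

- **The region $|\zeta'|_\infty>\pi/(2\delta)$.** The integral of the weight over $\zeta_d$ is $O(|\zeta'|^{1-2m})$. By Parseval's identity, the integral of $|\Psi|^2$ over each period cell is $O(1)$. The squared norm on this region is therefore at most $C\eta^{-2}\delta^{2m-1}\sum_{l\in\mathbb Z^{d-1}}(1+|l|)^{1-2m}$. The series converges because $2m>d$, so this tends to zero.

- **The region $|\zeta'|_\infty\le\pi/(2\delta)$.** By Poisson summation, both $\Psi(\zeta'-\pi e_1/\delta)$ and $\Psi(\zeta')-\hat\psi(\zeta')$ are $O(\delta^L)$ for every $L$. Also, $\eta^{-1}\sin(\eta\zeta_d)\hat\psi\to\zeta_d\hat\psi$ in the weighted space, by dominated convergence and $m>3/2$.

Thus $\omega_\delta$ converges in the norm of $H^{-m}$ to the functional $w\mapsto\int\psi\,\partial_dw(\cdot,0)$. The claim follows.

Since $m>3/2$, the map $t\mapsto w(\cdot,t)$ is continuously differentiable into $L^2(\mathbb R^{d-1})$. So $w(\cdot,t)=w(\cdot,0)+t+R_t$ on $U$, with $\|R_t\|_{L^2(U)}=o(t)$. If $t>0$ and $w(x',t)=0$, then either $|R_t(x')|>t/2$ or $t/2\le|w(x',0)|\le3t/2$. Both sets have measure tending to zero with $t$. There are finitely many kernels, so for small $t$ some point $(x',t)\in B$ is a zero of none of the limits. ∎

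## C Proofs of Section 7

### C.1 Proof of Lemma 7.1

We have $\ell_t(x)=\sup\{v(x)^2:\|v\|_{\mathcal H}^2+t\|v\|^2\le1\}$. For $\epsilon\le\kappa$, partition $X$ into $O(\epsilon^{-d/\gamma})$ cells, on each of which $\|\phi_x-\phi_z\|_{\mathcal H}^2\le\epsilon/4$. On a cell of mass $\pi_0$, comparing $v(x)$ with its average gives $\ell_t^{1/2}\le(t\pi_0)^{-1/2}+\sqrt\epsilon/2$. Thus $\ell_t>\epsilon$ is possible only on cells of mass less than $4/(t\epsilon)$, and
$$P(\ell_t>\epsilon)\lesssim\epsilon^{-1-d/\gamma}/t .$$
Integrating against $q\epsilon^{q-1}d\epsilon$ over $(0,\kappa]$ proves the lemma. ∎

### C.2 Proof of Lemma 7.2

Write $\phi_i=\phi_{x_i}$, $G=(I+N\Sigma)^{-1}$ and $C_n=(I+\sum_{i\le n}\phi_i\otimes\phi_i)^{-1}$.

*Step 1: comparison of covariances.* Split the first $N$ samples into two halves of size $h=N/2$. For $l=1,2$, let $A_l$ be the sum of $\phi_i\otimes\phi_i$ over half $l$. Let $\Gamma_l$ be the least number, at least one, with $(I+A_l)^{-1}\preceq\Gamma_lG$. We show that every moment of $\Gamma_l$ is bounded uniformly in $N$ and $P$.

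For $t\ge1$, put $\psi_i=(tI+h\Sigma)^{-1/2}\phi_i$. Then $\|\psi_i\|_{\mathcal H}^2=\ell_{h/t}(x_i)/t$. Lemma 7.1 gives $h\,\mathbb E\|\psi\|_{\mathcal H}^{2q}\lesssim t^{1-q}$ for large $q$. Let $Y_i=\psi_i\otimes\psi_i-\mathbb E\,\psi\otimes\psi$, and let $Y$ be their sum over half $l$.

The matrix Rosenthal inequality [13, Corollary 7.4] states that, for independent centered self-adjoint $Y_i$ and even $q\ge4$,
$$\mathbb E\operatorname{tr}Y^{2q}\le C_q\Bigl[\operatorname{tr}\Bigl(\sum_i\mathbb EY_i^2\Bigr)^q+\sum_i\mathbb E\operatorname{tr}Y_i^{2q}\Bigr].$$
The constant is free of the dimension, so the inequality extends to our operators by finite-rank compression.

The second term is $O(t^{1-2q})$. For the first, $\sum_i\mathbb EY_i^2\preceq V:=h\,\mathbb E\bigl[\|\psi\|_{\mathcal H}^2\,\psi\otimes\psi\bigr]$. Every unit vector $v$ has $h\,\mathbb E\langle\psi,v\rangle^2\le1$, so Jensen's inequality gives
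$$\langle v,Vv\rangle^q\le h\,\mathbb E\bigl[\|\psi\|_{\mathcal H}^{2q}\langle\psi,v\rangle^2\bigr].$$
Summing over an eigenbasis of $V$ yields $\operatorname{tr}V^q\le h\,\mathbb E\|\psi\|_{\mathcal H}^{2q+2}\lesssim t^{-q}$.

Therefore $\|Y\|_{\rm op}\le1/2$ except with probability $O(t^{-q})$. On this event,
$$I+A_l\succeq\frac{tI+A_l}t\succeq\frac{tI+h\Sigma}{2t}\succeq\frac{G^{-1}}{4t}.$$
So $\Pr(\Gamma_l>4t)\lesssim t^{-q}$ for every large even $q$, as required.

*Step 2: a single sample size.* Define $|v|_+^2=\langle v,G^{-1}v\rangle$ and $|v|_-^2=\langle v,Gv\rangle$, and put $\Gamma=\min(\Gamma_1,\Gamma_2)$. For $n\ge N$ and any square-integrable $\chi=\chi(x,y)$,
$$N\|v\|^2\le|v|_+^2,\qquad|C_nv|_+\le\Gamma|v|_-,\qquad\bigl|\mathbb E[\chi\phi_x]\bigr|_-^2\le\mathbb E\chi^2/N.\tag{4}$$
The third inequality is the dual of the first.

Let $e=y-\bar\mu_N(x)$, so that $\mathbb E[e\phi_x]=\bar\mu_N/N$. For $N\le n\le2N$, the difference $D_n=\mu_n-\bar\mu_N$ satisfies
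$$D_n=C_n\Bigl(M_n+\Bigl(\frac nN-1\Bigr)\bar\mu_N\Bigr),\qquad M_n=\sum_{i\le n}\Bigl(e_i\phi_i-\frac{\bar\mu_N}N\Bigr).$$
The part of $M_n$ coming from the first half is independent of $\Gamma_2$, and the rest is independent of $\Gamma_1$. Hence $\mathbb E[\Gamma^4|M_n|_-^2]\lesssim N\,\mathbb E[\ell_Ne^2]$. By (4),
$$\mathbb E\bigl[\Gamma^2|D_n|_+^2\bigr]\lesssim N\mathcal E_N.\tag{5}$$
In particular, $\mathbb E\|D_N\|^2\lesssim\mathcal E_N$.

*Step 3: the maximum.* Let $N<n\le2N$, and put $\sigma^2(x)=\langle\phi_x,C_{n-1}\phi_x\rangle\le\Gamma\ell_N(x)$. The rank-one update formula gives
$$J_n:=D_n-D_{n-1}=C_{n-1}\phi_n\,\frac{e_n-D_{n-1}(x_n)}{1+\sigma^2(x_n)}.$$
Write $\mathbb E_{n-1}$ for expectation given the first $n-1$ samples. By (4),
$$\mathbb E_{n-1}|J_n|_+^2\le2\Gamma^2\bigl(\mathbb E[\ell_Ne^2]+\kappa|D_{n-1}|_+^2/N\bigr).$$
Together with (5), this gives $\mathbb E\|J_n\|^2\lesssim\mathcal E_N/N$. Apply Doob's inequality at each $x$ to the martingale with increments $J_n(x)-\mathbb E_{n-1}J_n(x)$, and integrate over $x$. Its maximum contributes $O(\mathcal E_N)$.

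The drift is
$$\mathbb E_{n-1}J_n=C_{n-1}\Bigl(\frac{\bar\mu_N}N-\mathbb E_{n-1}\Bigl[\phi_n\,\frac{\sigma^2(x_n)e_n+D_{n-1}(x_n)}{1+\sigma^2(x_n)}\Bigr]\Bigr).$$
Using (4) and $\sigma^4/(1+\sigma^2)^2\le\Gamma\ell_N$, we get
$$|\mathbb E_{n-1}J_n|_+^2\lesssim\frac{\Gamma^2}N\Bigl(\frac{\|\bar\mu_N\|_{\mathcal H}^2}N+\Gamma\,\mathbb E[\ell_Ne^2]+\frac{|D_{n-1}|_+^2}N\Bigr).$$
Step 1, (4) and (5) now give $\mathbb E\|\mathbb E_{n-1}J_n\|^2\lesssim\mathcal E_N/N^2$. By Minkowski's inequality, the sum of the absolute values of the $N$ drift terms also contributes $O(\mathcal E_N)$. Adding the initial value, the martingale and the drift proves the lemma. ∎
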